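# An elementary proof of prediction consistency in latent structure networks on unknown manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random dot product graph whose latent positions lie on an unknown curve, with responses at a few nodes following a linear model in arclength. Acharyya, Agterberg, Trosset, Park and Priebe proved that predictions computed from a spectral embedding, shortest paths and raw-stress minimization approach the predictions computed from the true regressors. We give a short, self-contained proof. Its only inputs beyond basic probability and linear algebra are the inequalities of Hoeffding and Weyl. It uses no matrix concentration, eigenvector perturbation theorem, curvature bound or tubular neighbourhood. It also provides an explicit neighbourhood parameter and covers curves that do not span the ambient space.

**Keywords:** random dot product graph; spectral embedding; shortest path distance; manifold learning; regression

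## 1 Introduction

A random dot product graph attaches an unobserved vector to each node and uses the inner products of these vectors as edge probabilities ([1], [2]). When the vectors lie on a curve, position along the curve is a natural regressor for a response measured at the nodes. Acharyya et al. [3] showed that unlabeled nodes allow this regressor to be learned even when the curve is unknown. Their main result, Theorem 6, says that the resulting predictions converge to those based on the true regressors.

The proof in [3] rests on a convergence theorem of Trosset, Gao, Tang and Priebe [4], which has two substantial inputs. The first is uniform consistency of adjacency spectral embedding. Even the short proof of this in [5] uses matrix concentration, a Davis–Kahan bound and further perturbation lemmas. The second is the analysis of Isomap in [6], which involves radii of curvature and branch separation, and which [4] carries over to tubes around the curve. Trosset and Priebe [7] have recently extended this approach to manifolds of higher dimension, using the same two inputs.

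In this paper we replace both inputs by direct arguments. Applying the eigenvalue equation twice writes the leading columns of the spectral embedding as a nearly isometric image of the latent positions, plus a remainder that Hoeffding's inequality controls row by row. For the geometry, a path with short steps must pass close to the vertices of any fixed inscribed polygon, in order, so it cannot be much shorter than that polygon.

The argument also covers a curve that spans a proper subspace. This case is allowed by the statement of Theorem 6 in [3] and occurs in the simulations there, but the uniform consistency theorem quoted in [3] excludes it. Taing and Levin [8] prove uniform consistency with surplus dimensions for weighted networks by eigenvector delocalization, and conjecture it for binary networks. We avoid that question. Surplus coordinates can only increase distances, so they need to be small only at a few nodes.

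Several ingredients have precedents. Entrywise concentration of a squared graph matrix appears in [9] and [10]. Reading a data-dependent alignment matrix off the eigenvalue equation is familiar in factor analysis [11]. Surplus dimensions were treated for blockmodels in [12], and exchangeability was used to pass from a Frobenius bound to individual rows in [13]. Our upper bound on path lengths follows the curve, as in [6]. Our lower bound adapts the textbook proof that length is lower semicontinuous [14, Proposition 2.3.4], a property applied to noiseless neighbourhood graphs in [15]. The last step uses the double centering of classical scaling [16].

*Section 2* collects the background and *Section 3* describes the model and the predictor. *Section 4* states the results and *Section 5* discusses their scope. Complete proofs are in *Section 6*.

## 2 Background notations, definitions and results

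### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. For a matrix $M$, the $i$-th row is $M_{i*}$. Its spectral norm, Frobenius norm and largest Euclidean row norm are $\|M\|$, $\|M\|_F$ and $\|M\|_{2,\infty}$. An event holds *with high probability* if its probability tends to one as $n\to\infty$. We use two classical inequalities.

- **Hoeffding** [17]. A sum of at most $n$ independent, centered random variables with values in $[-1,1]$ exceeds $u>0$ in absolute value with probability at most $2e^{-u^2/(2n)}$.
- **Weyl** [18]. For real symmetric matrices $P$ and $E$, the $i$-th largest eigenvalues of $P+E$ and $P$ differ by at most $\|E\|$.

### 2.2 Preliminaries on random dot product graphs

**Definition 1 (Random dot product graph).** Let $x_1,\dots,x_n$ have all their inner products in $[0,1]$. The adjacency matrix $A$ is symmetric with zero diagonal. Given the $x_i$, its entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(x_i^Tx_j)$ variables.

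**Definition 2 (Adjacency spectral embedding).** Order the eigenvalues of $A$ so that $|\mu_1|\ge\dots\ge|\mu_n|$, with orthonormal eigenvectors $v_1,\dots,v_n$. The estimates $\hat x_1,\dots,\hat x_n\in\mathbb R^d$ are the rows of
$$\hat X=\big[\,|\mu_1|^{1/2}v_1,\ \dots,\ |\mu_d|^{1/2}v_d\,\big].$$

If $|\mu_d|>|\mu_{d+1}|$, the distances between the $\hat x_i$ are determined by $A$. Whatever choices the definition leaves open are made without regard to node labels, say by shuffling the nodes uniformly at random, embedding, and undoing the shuffle. This convention is not needed when the latent curve spans $\mathbb R^d$.

### 2.3 Manifold learning by raw-stress minimization

The *localization graph* with parameter $\lambda>0$ joins $i$ and $j$ when $\|\hat x_i-\hat x_j\|<\lambda$, and gives that edge length $\|\hat x_i-\hat x_j\|$. Let $D_{ij}$ be the shortest path distance in this graph on all $n$ nodes. A *raw-stress embedding* of the first $l$ nodes is a global minimizer $(\hat z_1,\dots,\hat z_l)\in\mathbb R^l$ of
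$$\sum_{i,j=1}^l\big(|z_i-z_j|-D_{ij}\big)^2 .$$

Let $\psi:[0,L]\to\mathbb R^d$ be injective and parameterized by arclength, so that $\psi$ is 1-Lipschitz. For $u,v\in[0,L]$ put $u_p=u+p(v-u)/m$. The lengths of the inscribed polygons satisfy
$$\Lambda_m(u,v):=\sum_{p=1}^m\|\psi(u_p)-\psi(u_{p-1})\|\longrightarrow|u-v|\qquad(m\to\infty).\tag{1}$$
A continuous injection on a compact interval has a uniformly continuous inverse, so
$$\omega(h):=\max\{|u-v|:\|\psi(u)-\psi(v)\|\le h\}\longrightarrow0\qquad(h\to0).\tag{2}$$
We need no other geometric facts.

## 3 Model and Methodology

The unknown curve $\psi:[0,L]\to\mathbb R^d$ is injective and parameterized by arclength, with $\psi(u)^T\psi(v)\in[0,1]$ for all $u,v$. The regressors $t_1,t_2,\dots$ are i.i.d. with density $g\ge g_{\min}>0$ on $[0,L]$. We observe the random dot product graph with latent positions $x_i=\psi(t_i)$, $i\in[n]$. For a fixed $s\ge2$ we also observe
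$$y_i=\alpha+\beta t_i+\epsilon_i,\qquad i\in[s],$$
where the $\epsilon_i$ are i.i.d. $N(0,\sigma_\epsilon^2)$ and independent of the regressors.

**Remark 1.** This is the setting of Theorem 6 in [3]. The sampling assumption is that of Theorem 5 there, from which Theorem 6 is deduced. Injectivity is implicit in the identification of geodesic distance with $|t_i-t_j|$, and global minimization of the stress is assumed in Remark 2 there.

Let $\hat y_r$ be the value at $t_r$ of the least squares line fitted to $(t_i,y_i)_{i=1}^s$. The procedure of [3] approximates $\hat y_r$ without knowing the $t_i$.

**Algorithm 1.** $\mathrm{PRED}(A,d,\lambda,l,\{y_i\}_{i=1}^s,r)$

1. Embed $A$ into $\mathbb R^d$ as in Definition 2.
2. Form the localization graph with parameter $\lambda$ and compute $D=(D_{ij})_{i,j=1}^l$.
3. Compute a raw-stress embedding $\hat z_1,\dots,\hat z_l$.
4. Return the value $\tilde y_r$ at $\hat z_r$ of the least squares line fitted to $(\hat z_i,y_i)_{i=1}^s$.

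If $D$ has an infinite entry, or if $\hat z_1=\dots=\hat z_s$, the output may be defined arbitrarily. The proof shows that the probability of this tends to zero.

## 4 Main results

Throughout, set
$$N=\lceil(\log n)^2\rceil,\qquad \delta=n^{-1/15}.$$
The first lemma says that the embedding shrinks no distance appreciably, and stretches no distance appreciably among the first $N$ nodes.

**Lemma 1.** *In the model of Section 3, with high probability,*
$$\|\hat x_i-\hat x_j\|\ge\|x_i-x_j\|-\delta\qquad\text{for all }i,j\in[n],\tag{3}$$
$$\|\hat x_i-\hat x_j\|\le\|x_i-x_j\|+\delta\qquad\text{for all }i,j\in[N].\tag{4}$$

Inequality (3) rules out shortcuts anywhere in the graph, while (4) supplies one good path. The next lemma makes this precise and is deterministic.

**Lemma 2.** *Suppose that (3) and (4) hold, that $\delta\le\lambda/2$, and that consecutive order statistics of $t_1,\dots,t_N$ differ by less than $\lambda/2$. Then for all $i,j\in[N]$ and all $m\ge1$,*
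$$\Lambda_m(t_i,t_j)-m\big(2\omega(2\lambda)+\delta\big)\ \le\ D_{ij}\ \le\ |t_i-t_j|+N\delta .$$

It follows that the true regressors have stress close to zero, and hence so does the minimizer. Since a least squares prediction depends on the regressors only through their distances, we obtain the main theorem.

**Theorem 1.** *In the model of Section 3, let $\lambda_n\to0$ with $\lambda_n\ge1/\log n$. For every fixed $l\ge s$ and $r\in[l]$, the prediction $\tilde y_r=\mathrm{PRED}(A,d,\lambda_n,l,\{y_i\}_{i=1}^s,r)$ satisfies*
$$|\tilde y_r-\hat y_r|\to^P0\qquad\text{as }n\to\infty .$$

Theorem 6 of [3] asserts this convergence for $s<r<l$ along some sequences $n_K\to\infty$ and $\lambda_K\to0$. It follows on taking $n_K=K$ and $\lambda_K=1/\log K$ for large $K$, whatever the curve and the density. The testing result, Corollary 2 of [3], follows as well.

**Corollary 1.** *In the setting of Theorem 1, let $s\ge3$ and $\sigma_\epsilon>0$. Put*
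$$F^*=(s-2)\,\frac{\sum_{i=1}^s(\hat y_i-\bar y)^2}{\sum_{i=1}^s(y_i-\hat y_i)^2},$$
*and define $\hat F$ by replacing each $\hat y_i$ with $\tilde y_i$. Then $\mathbb P(\hat F>\tau)\to\mathbb P(F^*>\tau)$ for every threshold $\tau$ and every $(\alpha,\beta)$.*

## 5 Conclusion

The convergence of the predicted responses follows from one scalar concentration bound, two matrix identities and an inscribed polygon. The proof never has to count the edges of a shortest path or follow the errors along it, because the lower bound inspects only $m+1$ of its vertices.

The argument makes use of two features of the model in [3]: the graph is dense and the manifold is a curve. It does not replace the spectral theory for sparse graphs or the higher-dimensional results of [7]. The exponents and the restriction $\lambda_n\ge1/\log n$ were chosen for convenience, and we make no claim about optimal rates.

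## 6 Appendix

### Proof of Lemma 1

Let $k\le d$ be the dimension of the linear span of the curve. In orthonormal coordinates on this span, the $x_i$ are the rows of an $n\times k$ matrix $X$. Put $P=XX^T$ and $E=A-P$. All entries of $A$ and $E$ lie in $[-1,1]$.

*A good event.* The matrix $\mathbb E[x_1x_1^T]$ is positive definite, since $\psi$ is continuous, its image spans $\mathbb R^k$, and $g>0$. By the law of large numbers for $X^TX/n$, there is a constant $c>0$ such that, with high probability, $P$ has $k$ eigenvalues at least $2cn$. Its other eigenvalues are zero.

Condition on $X$, and let $B\in\{A,E\}$ and $i\ne j$. In the sum $(EB)_{ij}=\sum_hE_{ih}B_{hj}$, the terms with $h\notin\{i,j\}$ are independent and centered, because the node pairs $\{i,h\}$ and $\{h,j\}$ that they involve are all distinct. The other two terms contribute at most $2$ in absolute value. By Hoeffding's inequality, all off-diagonal entries of $EA$ and $E^2$ are at most $n^{2/3}$ in absolute value, except with probability at most
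$$4n^2\exp\big(-(n^{2/3}-2)^2/(2n)\big)\to0.$$
The diagonal entries are at most $n$ in absolute value. Hence, with high probability,
$$\|EA\|_{2,\infty}\le2n^{7/6},\qquad\|E^2\|_{2,\infty}\le2n^{7/6}.\tag{5}$$
Let $\Omega$ be the event that (5) and the eigenvalue bound for $P$ both hold. We work on $\Omega$, with $n$ large.

We have $\|E\|^2=\|E^2\|\le\sqrt n\,\|E^2\|_{2,\infty}$, so $\|E\|\le2n^{5/6}$. By Weyl's inequality, $A$ has $k$ eigenvalues at least $cn$, and the rest are at most $2n^{5/6}$ in absolute value. Let $S$ be the diagonal matrix of the $k$ large eigenvalues and $V$ the matrix of their eigenvectors. Then
$$\hat X=[\,U\mid R\,],\qquad U=VS^{1/2},\qquad\|R\|_F^2\le2dn^{5/6},\tag{6}$$
where $R$ is absent if $k=d$.

*The leading columns.* Define the $k\times k$ matrix $Q=X^TVS^{-1/2}$. From $A=XX^T+E$ and $V=AVS^{-1}$ we get
$$U=AVS^{-1/2}=XQ+EVS^{-1/2}=XQ+(EA)VS^{-3/2},$$
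$$Q^TQ=S^{-1/2}V^T(A-E)VS^{-1/2}=I-S^{-1/2}V^TEVS^{-1/2}.$$
By the first identity, every row of $U-XQ$ has norm at most $2n^{7/6}(cn)^{-3/2}=O(n^{-1/3})$. By the second, every singular value of the square matrix $Q$ is $1+O(n^{-1/6})$. Since $\|x_i\|\le1$, it follows that
$$\max_{i,j\in[n]}\Big|\,\|U_{i*}-U_{j*}\|-\|x_i-x_j\|\,\Big|=O(n^{-1/6})\le\delta/3.\tag{7}$$
As $\|\hat x_i-\hat x_j\|\ge\|U_{i*}-U_{j*}\|$, this proves (3). If $k=d$, it also proves (4).

*The surplus columns.* The nodes are exchangeable and $\Omega$ is invariant under relabeling, so $\mathbb E[\mathbf 1_\Omega\|R_{i*}\|^2]$ does not depend on $i$. By (6) it is at most $2dn^{-1/6}$. Markov's inequality gives
$$\mathbb P\Big(\Omega\cap\big\{\max_{i\in[N]}\|R_{i*}\|>\delta/3\big\}\Big)\le18dN\delta^{-2}n^{-1/6}=18dNn^{-1/30}\to0.$$
Now (4) follows from (7) and $\|\hat x_i-\hat x_j\|\le\|U_{i*}-U_{j*}\|+\|R_{i*}\|+\|R_{j*}\|$. ∎

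### Proof of Lemma 2

We may assume $t_i\le t_j$.

*Upper bound.* Go from $i$ to $j$ through the nodes of $[N]$ whose regressors lie between $t_i$ and $t_j$, in increasing order of the regressor. By (4), consecutive nodes $a,b$ satisfy $\|\hat x_a-\hat x_b\|\le t_b-t_a+\delta<\lambda$, so they are adjacent. Summing over the at most $N$ steps gives $D_{ij}\le t_j-t_i+N\delta$.

*Lower bound.* Write $\eta=\omega(2\lambda)$. By (3), any adjacent nodes $a,b\in[n]$ satisfy $\|x_a-x_b\|\le\lambda+\delta\le2\lambda$, and hence $|t_a-t_b|\le\eta$.

Take any path from $i$ to $j$. For $p=0,\dots,m$, let $a_p$ be the first node on the path whose regressor is at least $u_p=t_i+p(t_j-t_i)/m$. These nodes exist and occur in order along the path, possibly with repetitions. The path starts at $t_i\le u_p$ and each step changes the regressor by at most $\eta$, so
$$\|x_{a_p}-\psi(u_p)\|\le t_{a_p}-u_p\le\eta.$$
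By the triangle inequality and (3), the length of the path is at least
$$\sum_{p=1}^m\|\hat x_{a_p}-\hat x_{a_{p-1}}\|\ \ge\ \sum_{p=1}^m\big(\|\psi(u_p)-\psi(u_{p-1})\|-2\eta-\delta\big)\ =\ \Lambda_m(t_i,t_j)-m(2\eta+\delta).\qquad∎$$

### Proof of Theorem 1

Let $T$ and $\hat T$ be the $l\times l$ matrices with entries $|t_i-t_j|$ and $|\hat z_i-\hat z_j|$.

*Shortest paths.* Divide $[0,L]$ into $J=\lceil5L\log n\rceil$ equal intervals. The probability that some interval contains none of $t_1,\dots,t_N$ is at most $J\exp(-g_{\min}LN/J)$, which tends to zero. If every interval is occupied, consecutive order statistics differ by at most $2L/J<\lambda_n/2$. For large $n$ we also have $l\le N$ and $\delta\le\lambda_n/2$. By Lemma 1, the bounds of Lemma 2 therefore hold with high probability.

For fixed $m$, their error terms $N\delta$ and $m(2\omega(2\lambda_n)+\delta)$ tend to zero, by (2). Thus for $i,j\in[l]$ and $\varepsilon>0$,
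$$\limsup_{n\to\infty}\mathbb P\big(|D_{ij}-T_{ij}|>2\varepsilon\big)\le\mathbb P\big(T_{ij}-\Lambda_m(t_i,t_j)>\varepsilon\big).$$
The right side tends to zero as $m\to\infty$, by (1). Hence $D\to^PT$.

*Raw stress.* Comparing the minimizer with the configuration $(t_1,\dots,t_l)$ gives $\|\hat T-D\|_F\le\|T-D\|_F$. Therefore
$$\|\hat T-T\|_F\le2\|D-T\|_F\to^P0.$$

*Regression.* For regressors $z_1,\dots,z_l$, let $\bar z=s^{-1}\sum_{a=1}^sz_a$ and
$$G_{ij}=(z_i-\bar z)(z_j-\bar z)=\frac1{2s^2}\sum_{a,b=1}^s\Big(|z_i-z_b|^2+|z_a-z_j|^2-|z_i-z_j|^2-|z_a-z_b|^2\Big).$$
The least squares prediction at $z_r$ is
$$\bar y+\frac{\sum_{i=1}^sy_iG_{ir}}{\sum_{i=1}^sG_{ii}}.$$
This is a function of the responses and the distance matrix alone, and it is continuous wherever the denominator is positive. Its value is $\tilde y_r$ at $\hat T$ and $\hat y_r$ at $T$. At $T$ the denominator is $\sum_{i=1}^s(t_i-\bar t)^2$, which is positive almost surely. The continuous mapping theorem gives $\tilde y_r\to^P\hat y_r$. ∎

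### Proof of Corollary 1

Theorem 1 gives $\tilde y_i\to^P\hat y_i$ for every $i\in[s]$. The denominator of $F^*$ is positive almost surely, so $\hat F\to^PF^*$. Given the regressors, $F^*$ has a possibly noncentral $F_{1,s-2}$ distribution. Hence $\mathbb P(F^*=\tau)=0$, and the claim follows. ∎
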